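# Sharp Uncertainty Exponents for Spectral Filter Frames on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perraudin, Ricaud, Shuman and Vandergheynst extended Lieb's uncertainty principle to graphs by bounding the $\ell^p$-concentration of the coefficients of a signal in a spectral filter frame. For a fixed number of filters, their bound does not decay as the graph grows. We determine how far it can be improved on a random $d$-regular graph with $N$ vertices. For $p>2$, only a constant factor can be gained. For $1\le p<2$, the largest concentration is $N^{-\alpha+o(1)}$, where $\alpha$ is given exactly by a harmonic measure in an ellipse. The result covers ideal filter banks and graph Gabor filter banks. The exponent is already positive for two filters, and it approaches the largest possible value $1/p-1/2$ as the bands become narrow. The main step finds the smallest ratio $\|f\|_p/\|f\|_2$ among band-limited signals, up to a factor $N^{o(1)}$. It rests on a local law that holds simultaneously for all suitably closed sets of up to $N^{1-\varepsilon}$ vertices.

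## 1 Introduction

Spectral filter frames are designed in part to represent graph signals sparsely, and uncertainty principles limit how sparse the coefficients can be. Let $\mathcal A$ be the analysis operator of $K$ real filters whose squares sum to one, and let $\nu$ be the largest norm of a filtered Kronecker delta. Measure concentration by $s_p(v)=\|v\|_2/\|v\|_p$ for $p\le2$, and by the reciprocal for $p>2$. Perraudin et al. [1, Theorem 5] prove that on every graph
$$s_p(\mathcal Af)\le \nu^{|1-2/p|}.\tag{1}$$
Since $\nu\ge K^{-1/2}$, the right-hand side stays bounded below however large the graph is.

**Motivating Example (Part I: Where little can be gained).** If $f$ is an atom of largest norm, then $s_p(\mathcal Af)\ge\nu$ for $p\geq2$. In that range, (1) is therefore accurate to within a factor $K^{1/p}$ on every graph. On a ring, (1) is accurate to within a constant for $p<2$ as well. Indeed, a Lipschitz filter has summable Fourier coefficients, so the coefficients of a Kronecker delta have bounded $\ell^1$-norm.

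The bounds tabulated in [1, Table 1] are similar for the ring and for a random regular graph. We show that for $p<2$, the true concentrations on these two families differ by a power of $N$, and we identify the power. Three lines of earlier work bear on the question.

- The first bounds concentration through the sizes of eigenvector entries. Besides [1], it includes Rebrova and Salanevich [2], who deduce from the delocalization theorem of Huang and Yau [3] that $\|f\|_0\|\hat f\|_0\ge N/(\log N)^{O(1)}$ on random regular graphs. A band of fixed width contains a positive fraction of the eigenvalues, and such estimates then give no growth in $N$.

- The second uses the locally tree-like geometry. Brooks and Lindenstrauss [4] and Ganguly and Srivastava [5] show that an eigenvector of a high-girth graph cannot concentrate on a small set. We must instead control every linear combination of order $N$ eigenvectors. Such a combination can carry a constant fraction of its energy on one vertex, so the uncertainty lies in its tail.

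- The third, and closest, studies the ratio $\|f\|_1/\|f\|_2$ on subspaces defined by sparse matrices. Guruswami, Manohar and Mosheiff [6] show that the kernel of a sparse random biregular matrix has polynomial distortion, and they determine its spread parameters up to constant factors in the exponents. Their witness is a vector on a tree, projected onto the kernel. We borrow this projection step. Our subspaces are spectral bands, with no gap separating them from the remaining spectrum, and our upper and lower exponents coincide.

**Motivating Example (Part II: Why a harmonic measure appears).** The $\ell^p$-spectrum of the regular tree is a filled ellipse [7]. Roughly, a filter that is analytic and bounded there sends a delta to a signal of bounded $\ell^p$-norm. Such a filter cannot vanish on a stop band. On $N$ vertices, however, a leakage of $\ell^2$-norm $N^{1/2-1/p}$ can be removed at bounded $\ell^p$-cost. The two-constants theorem tells us how large the filter can be on the pass band if it is this small on the stop band. Most of our work goes into proving that no other signal does better.

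Section 3 treats band-limited signals, and Section 4 treats filter frames and their design. Three lemmas on random graphs are proved in the Appendix.

## 2 Notation and the exponent of a band

### 2.1 Notation

Fix $d\ge3$ and $1\le p<2$. Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with adjacency matrix $W$, and put
$$q=d-1,\qquad n=\log_qN,\qquad \kappa=\frac1p-\frac12,\qquad H=W/\sqrt q.$$
The Laplacian is $d-\sqrt q\,H$, so we may write filters as functions of $H$. We parametrize the spectral plane by $z=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$, and set $\xi=1/(\zeta\sqrt q)$.

Norms without a subscript are Euclidean or operator norms. Constants $c,C>0$ do not depend on $N$ or on the signal. "With high probability" means with probability tending to one. A bound containing $N^{o(1)}$ is asserted with $N^\varepsilon$ in its place, for each fixed $\varepsilon>0$.

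We use two elementary facts. A vector $v$ with $m$ nonzero entries satisfies $\|v\|_p\le m^\kappa\|v\|$. If the entries of any vector $v$ are ranked by decreasing modulus, then those of rank at least $m$ have $\ell^2$-norm at most $m^{-\kappa}\|v\|_p$.

### 2.2 The exponent of a band

**Definition 1.** A *band* is an interval $I\subset\mathbb R$ of positive length with neither endpoint equal to $\pm2$. Let $PW_I$ be the range of $1_I(H)$. The *stop band* $J$ is the closure of $[-2,2]\setminus I$. Consider the ellipse
$$E=\{\zeta+\zeta^{-1}:1\le|\zeta|<q^\kappa\}.$$
Let $\omega$ be the continuous function on $\overline E$ that is harmonic on $E\setminus J$, equals $1$ on $J$, and vanishes on $\partial E$. The *exponent* of $I$ is
$$\alpha_p(I)=\kappa\min_{[-2,2]}\omega .$$

Thus $\alpha_p(I)>0$ whenever $J$ is nonempty, and $\alpha_p(I)<\kappa$ whenever $I$ meets $(-2,2)$.

### 2.3 Known properties of random regular graphs

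The following hold with high probability.

**(F1)** Apart from the simple eigenvalue $d/\sqrt q$, whose eigenvector is constant, the spectrum of $H$ lies within $o(1)$ of $[-2,2]$ [8].

**(F2)** The empirical eigenvalue distribution converges to the Kesten–McKay law, whose density is comparable to $\sqrt{4-x^2}$ on $[-2,2]$ [9].

**(F3)** For some $b=b(d)>0$, all but $N^{1/2}$ vertices $j$ have a tree neighborhood of radius $bn$ and satisfy
$$\Big|(z-H)^{-1}(i,j)-\frac{\zeta^{-1}}{1-\xi^2}\,\xi^{\operatorname{dist}(i,j)}\Big|\le N^{-b}$$
for all $i$ and all $z$ with $|\Re z|\le2$ and $N^{-1/2}\le\Im z\le1$.

Property (F3) is [3, Proposition 2.1 and Theorem 4.2], restated in [10, Proposition 2.2 and Theorem 2.4], specialized to vertices with tree neighborhoods.

## 3 An uncertainty principle for band-limited signals

**Theorem 1.** *Fix a band $I$. With high probability, every nonzero $f\in PW_I$ satisfies*
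$$s_p(f)\le N^{-\alpha_p(I)+o(1)}.\tag{2}$$
*If $I$ meets $(-2,2)$, then with high probability some $f\in PW_I$ satisfies $s_p(f)\ge N^{-\alpha_p(I)-o(1)}$.*

To prove (2), we enclose the large entries of $f$ in a set $S$ and study the amplitude that they radiate out of $S$ as a function of $\zeta$. This amplitude is small on the stop band and on the boundary of the ellipse. On the pass band its radial derivative is controlled, because waves cannot remain in $S$ for long. The maximum principle then gives the result.

### 3.1 The amplitude leaving a small set

Fix $0<\varepsilon<1/10$, and then $0<\rho\le\varepsilon/5$ sufficiently small in terms of $d$ and $\varepsilon$. Put
$$r=\lfloor\rho n\rfloor,\qquad \eta=q^{-r/20}.$$

**Definition 2.** A family of directed edges is *separated* if the nonbacktracking walks that begin with one of these edges and take at most $r$ further steps all have distinct endpoints. A vertex set $S$ is *closed* if the edges leaving $S$ are separated and all these endpoints lie outside $S$. It is *small* if $|S|\le N^{1-\varepsilon}$.

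For a set $S$, let $H_S$ be the principal submatrix of $H$, and let $\Gamma$ be the diagonal matrix with entries $(d-\deg_S(i))/q$. For $h\in\mathbb R^S$, define
$$L(\zeta)=\zeta+\zeta^{-1}-H_S-\zeta^{-1}\Gamma,\qquad u(\zeta)=L(\zeta)^{-1}h,\qquad a(\zeta)=\Gamma^{1/2}u(\zeta).$$
The matrix $L^{-1}$ is the resolvent obtained by attaching infinite trees to the edges leaving $S$, as in [3]. We call $a$ the *outgoing amplitude* of $h$. Vectors on $S$ are extended by zero.

**Lemma 1 (Closure).** *With high probability, every set of at most $N^{1-2\varepsilon}$ vertices is contained in a small closed set.*

**Lemma 2 (Escape).** *With high probability, for every small $S$ we have $L(\zeta)^{-1}=\sum_{k\ge0}V_k\zeta^{-k-1}$ on a neighborhood of $\{|\zeta|\ge1\}$. The matrices $V_k$ are real and symmetric, $V_0$ is the identity, and $V_k(i,j)=0$ if $\operatorname{dist}(i,j)>k$. For each fixed $m\geq 0$,*
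$$\sum_k(k+1)^m\|V_k\|\le n^{C_m},\qquad \sum_{k>2n-2}\|V_k\|\le N^{-c}.$$

**Lemma 3 (Uniform local law).** *With high probability, for every small closed $S$, every $h\in\mathbb R^S$ and every $z\in[-2,2]+\mathrm i\eta$,*
$$\big|h^{\mathsf T}(z-H)^{-1}h-h^{\mathsf T}L(\zeta)^{-1}h\big|\le\eta\,\|a(\zeta)\|^2 .$$

The error in Lemma 3 is proportional to $\|a\|^2$, which can be smaller than $\|h\|^2$ by a power of $N$. We now assume that the conclusions of the three lemmas hold.

### 3.2 Two boundary conditions

The first condition bounds what scattering theory calls a delay time [11]. Its leading term $n$ determines the exponent.

**Lemma 4.** *Let $S$ be small and $h\in\mathbb R^S$. Then $\|h\|\le\max_{|\zeta|=1}\|a(\zeta)\|$, and for $\zeta=e^{\mathrm i\theta}$,*
$$-\Re\big(a^*\,\zeta a'\big)\le\big(n+\chi(\theta)\big)\|a\|^2,\qquad \chi(\theta)=\min\Big\{\frac3{|\sin\theta|},\,n^C\Big\}.$$

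*Proof.* By continuity we may assume $\sin\theta\ne0$. Put $D=(L^{-1})^*\Gamma L^{-1}\succeq0$, so that $\|a\|^2=h^{\mathsf T}Dh$. Since $L$ is symmetric and $L-L^*=2\mathrm i\sin\theta\,\Gamma$, the entrywise imaginary part of $L^{-1}$ is $-\sin\theta\,D$. Hence $D$ is real, $\Im u=-\sin\theta\,Dh$, and
$$\Psi(\theta):=2\sin^2\theta\,D=\sum_kV_k\big(\cos k\theta-\cos(k+2)\theta\big).$$
The mean of $\Psi$ is the identity, which proves the first assertion.

Let $v$ be a real unit vector. By Lemma 2, $v^{\mathsf T}\Psi v$ is dominated by a nonnegative cosine polynomial of degree at most $2n$ and mean $1+2N^{-c}$. By the Fejér–Riesz theorem, this polynomial is $|\sum_{0\le k\le2n}c_ke^{\mathrm ik\theta}|^2$ with real $c_k$. At a given $\theta$, the modulus equals $\sum c_k\cos(k\theta-\theta_0)$ for some phase $\theta_0$. The Cauchy–Schwarz inequality and a geometric sum give
$$\|\Psi(\theta)\|\le(1+2N^{-c})\Big(n+\frac12+\frac12\min\Big\{2n+1,\frac1{|\sin\theta|}\Big\}\Big).\tag{3}$$
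Next, $\zeta L'=2\mathrm i\sin\theta+\zeta^{-1}\Gamma$, and therefore
$$-\Re(a^*\zeta a')=\Re\big[(Dh)^{\mathsf T}\zeta L'u\big]=2\sin^2\theta\,\|Dh\|^2+\Re\big[\zeta^{-1}(\Gamma^{1/2}Dh)^{\mathsf T}a\big].$$
The first term is at most $\|\Psi\|\|a\|^2$. For the second, note that
$$\Gamma^{1/2}Dh=-\Im a/\sin\theta=\Gamma^{1/2}(L^{-1})^*\Gamma^{1/2}a .$$
This vector has norm at most $\min\{1/|\sin\theta|,n^C\}\|a\|$. Combining this with (3) proves the lemma. ∎

The second condition says that an almost band-limited signal radiates almost nothing in the stop band.

**Lemma 5.** *Fix a compact interval $J_0\subset(-2,2)\setminus\overline I$ of positive length. If $S$ is small and closed, $h\in\mathbb R^S$, $\|h\|\le1$ and $f\in PW_I$, then*
$$\max_{2\cos\theta\in J_0}\|a(e^{\mathrm i\theta})\|\le C\big(\eta^{-1/2}\|f-h\|+N^{-1}\big).$$

*Proof.* Since $a(\bar\zeta)=\overline{a(\zeta)}$, we may regard $a$ as a function of $z\in J_0+\mathrm i[0,\eta]$. On this rectangle define
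$$F(z)=h^{\mathsf T}L^{-1}h-h^{\mathsf T}1_I(H)(z-H)^{-1}h .$$
The second term has poles only in $I$ and is real on $J_0$. Thus $|F|\ge|\Im F|=|\sin\theta|\,\|a\|^2\ge c\|a\|^2$ on $J_0$. Since $\|(1-1_I(H))h\|\le\|f-h\|$, Lemma 3 gives
$$|F|\le\eta\|a\|^2+\eta^{-1}\|f-h\|^2\quad\text{on }J_0+\mathrm i\eta .\tag{4}$$

It remains to compare the two sides of the rectangle. Let $X$ be either $a$ or $F$, and put $M_X=\max_{J_0}\|X\|$. By Lemma 2, $X$ is analytic on the rectangle, with $\|X^{(m)}\|\le n^{C_m}$. Its Taylor polynomial of degree $m-1$ at $x\in J_0$ is therefore bounded by $M_X+\eta^{m/2}n^{C_m}$ on a real interval of length $\sqrt\eta$ with endpoint $x$. Equivalence of norms on polynomials of fixed degree gives
$$\|X^{(j)}(x)\|\le C_m\eta^{-j/2}\big(M_X+\eta^{m/2}n^{C_m}\big),\qquad j<m.$$
Expanding in the imaginary direction, with $m$ a large constant, we obtain
$$\|X(x+\mathrm i\eta)-X(x)\|\le\tfrac12M_X+N^{-2}.$$
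Together with (4), this yields
$$cM_a^2\le M_F\le2\eta\big(\tfrac32M_a+N^{-2}\big)^2+2\eta^{-1}\|f-h\|^2+2N^{-2}.$$
The lemma follows because $\eta\to0$. ∎

### 3.3 Proof of the uncertainty bound

It suffices to prove (2) for real $f$ with $\|f\|_p=1$. Put $t=\lfloor(1-3\varepsilon)n\rfloor$. For $0\le j<t$, let $f_j$ consist of the entries of $f$ with rank in $[q^j,q^{j+1})$, and let $h=\sum_jf_j$. Then $\|f_j\|\le q^{-\kappa j}$ and $\|f-h\|\le q^{-\kappa t}$.

Take the union over $j$ of the radius $t-j$ neighborhoods of $\operatorname{supp}f_j$. It has at most $3tq^{t+1}\le N^{1-2\varepsilon}$ vertices, so Lemma 1 places it in a small closed set $S$. By construction, $\Gamma^{1/2}V_kf_j=0$ for $k<t-j$. On the circle $|\zeta|=q^\kappa$, we therefore have
$$\|a\|\le C\sum_j\sum_{k\ge t-j}\|V_k\|q^{-\kappa(k+j)}\le n^Cq^{-\kappa t}\le N^{-\kappa+2\varepsilon}.\tag{5}$$

Shrink each component of $J$ slightly to obtain a fixed compact set $J'\subset(-2,2)\setminus\overline I$, and let $\omega'$ be its harmonic measure in $E$. As $J'$ increases to $J$, Beurling's estimate shows that $\omega'\to1$ uniformly on $J$. We can thus arrange that $\omega'\ge\omega-\varepsilon$. By Lemma 5,
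$$\|a\|\le N^{-\kappa+2\varepsilon}\quad\text{whenever }\zeta+\zeta^{-1}\in J'.\tag{6}$$

For $1\le|\zeta|\le q^\kappa$, consider the smooth subharmonic function
$$\phi(\zeta)=\tfrac12\log\big(\|a(\zeta)\|^2+N^{-2}\big)+n\log|\zeta| .$$
By Lemma 4, its radial derivative on the unit circle is at least $-\chi(\theta)$. Extend $\phi$ to the annulus $q^{-\kappa}\le|\zeta|\le q^\kappa$ by $\phi(1/\bar\zeta)=\phi(\zeta)$. The distributional Laplacian of the extension is bounded below by the measure $-2\chi(\theta)\,d\theta$ on the unit circle. Hence $\phi+\psi$ is subharmonic on the whole annulus, where
$$\psi(\zeta)=\frac1\pi\int_0^{2\pi}\log|\zeta-e^{\mathrm i\theta}|\,\chi(\theta)\,d\theta .$$
Since $\int\chi=O(\log n)$ and $\chi\le n^C$, we have $|\psi|=O(\log^2n)=o(\log N)$.

By (5), (6) and the maximum principle,
$$\phi+\psi\le\big(3\varepsilon-\kappa\,\omega'(\zeta+\zeta^{-1})\big)\log N$$
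throughout the annulus. In particular, $\|a\|\le N^{-\alpha_p(I)+5\varepsilon}$ on the unit circle. The first assertion of Lemma 4 now gives
$$\|f\|\le\|h\|+q^{-\kappa t}\le2N^{-\alpha_p(I)+5\varepsilon}.$$
As $\varepsilon$ was arbitrary, (2) follows. ∎

### 3.4 Sharpness

Suppose that $I$ meets $(-2,2)$. For small $\varepsilon$, fix a closed interval $U\subset(-2,2)\setminus J$ of positive length on which $\kappa\omega\le\alpha_p(I)+\varepsilon<\kappa$.

We first build a filter by a standard discretization of potentials [12]. The function $\omega$ is the Green potential in $E$ of a finite measure $\mu$ on $J$. Choose points of $J$ whose counting measures, divided by $\log N$, converge weakly to $\kappa\mu$. For each point, take a conformal map from $E$ onto the unit disc that vanishes there, and let $B$ be the product of these maps. If $J$ is empty, take $B=1$.

Then $|B|\le1$, and $-\log|B|$ is the Green potential of the counting measure. The Green function is lower semicontinuous, and it is continuous off the diagonal. Consequently
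$$|B|\le N^{-\kappa+o(1)}\ \text{ within distance }o(1)\text{ of }J,\qquad |B|\ge N^{-\alpha_p(I)-\varepsilon-o(1)}\ \text{ on }U.\tag{7}$$

Expand $B=\sum_kc_kT_k$, where $T_0=1$ and $T_k(\zeta+\zeta^{-1})=\zeta^k+\zeta^{-k}$ for $k\ge1$. Cauchy's estimate gives $|c_k|\le q^{-\kappa k}$. Let $P=\sum_{k\le n}c_kT_k$. By (F1), $|P-B|\le N^{-\kappa+o(1)}$ at every nontrivial eigenvalue. By (F2), some vertex $o$ has $\|1_U(H)\delta_o\|\ge c$. Our signal is
$$f=1_I(H)P(H)\delta_o .$$
By (7), $\|f\|\ge N^{-\alpha_p(I)-\varepsilon-o(1)}$.

For $k\le n$, (F1) gives $\|T_k(H)\delta_o\|\le N^{o(1)}+2q^{k/2}N^{-1/2}\le N^{o(1)}$. This vector has at most $3q^k$ nonzero entries, so its $\ell^p$-norm is at most $q^{\kappa k}N^{o(1)}$. Hence $\|P(H)\delta_o\|_p\le N^{o(1)}$.

The nontrivial eigenvalues outside $I$ lie within $o(1)$ of $J$, because $\pm2$ are not endpoints of $I$. The constant component of $P(H)\delta_o$ has norm at most $2N^{-1/2}\sum_{k\le n}q^{(1/2-\kappa)k}\le N^{-\kappa+o(1)}$. Thus (7) gives $\|f-P(H)\delta_o\|\le N^{-\kappa+o(1)}$, and it follows that $\|f\|_p\le N^{o(1)}$. This completes the proof of Theorem 1. ∎

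This construction uses only (F1) and (F2). No sequence of $d$-regular graphs with those two properties, such as non-bipartite Ramanujan graphs of growing girth, can have a larger exponent than the random one.

## 4 Lieb's uncertainty principle for filter frames

### 4.1 The exact exponent

Fix an interval $\Lambda=[x_-,d/\sqrt q]$ with $x_-<-2$. It contains the spectrum with high probability. For real kernels $g_1,\dots,g_K$ on $\Lambda$, the analysis operator is $\mathcal Af(i,k)=(g_k(H)f)(i)$. This differs from the operator of [1] by a factor $\sqrt N$, which does not affect $s_p$.

**Definition 3.** A filter bank with $\sum_kg_k^2=1$ is *staggered* if $\Lambda$ is partitioned into bands $I_1,\dots,I_M$, listed from left to right, such that:

1. on each band, each kernel agrees with an entire function;
2. for each $m$, some kernel vanishes to the right of $I_m$ but not identically on $I_m$.

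Ideal filter banks are staggered. So are the graph Gabor filter banks of [1], formed from half-overlapping translates of the window $\sin(\frac\pi2\cos^2\pi x)1_{|x|\le1/2}$ scaled to $\Lambda$, provided no support ends exactly at $\pm2$. Their bands lie between consecutive endpoints of the supports.

**Theorem 2.** *Fix a staggered filter bank and $1\le p<2$. With high probability,*
$$\max_{f\ne0}s_p(\mathcal Af)=N^{-\alpha+o(1)},\qquad \alpha=\min_m\alpha_p(I_m).$$
*In particular, $\alpha>0$ as soon as one band has an endpoint in $(-2,2)$.*

The exponent depends only on the band edges. The shape of the window and the norms of the atoms, which determine (1), do not enter.

*Proof.* Since $\|H\|_{p\to p}\le d$, every fixed entire function of $H$ is bounded on $\ell^p$ uniformly in $N$. For $f\in PW_{I_m}$, we therefore have $\|\mathcal Af\|_p\le C\|f\|_p$, while $\|\mathcal Af\|=\|f\|$. The minimum defining $\alpha$ is attained by a band meeting $(-2,2)$, so Theorem 1 supplies a signal with $s_p(\mathcal Af)\ge N^{-\alpha-o(1)}$.

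Conversely, suppose that $\|\mathcal Af\|_p=1$, and put $f_k=g_k(H)f$. Let $g_{k(m)}$ be the kernel given by condition 2, and let $G_{ml}$ be the entire function that agrees with it on $I_l$. The matrix $(G_{ml})$ is triangular, and its determinant $\Delta$ is not identically zero. We have
$$f_{k(m)}=\sum_lG_{ml}(H)1_{I_l}(H)f.$$
Multiplying by the adjugate matrix shows that $\|\Delta(H)1_{I_l}(H)f\|_p\le C$ for every $l$. These signals are band-limited, so Theorem 1 gives
$$\|\Delta(H)f_k\|\le\|\Delta(H)f\|\le N^{-\alpha+o(1)}.\tag{8}$$

To remove $\Delta$, we claim that for every signal $v$ and every $x\in\Lambda$,
$$\|v\|\le N^{o(1)}\big(\|(x-H)v\|+N^{-\kappa}\|v\|_p\big).\tag{9}$$
Let $h$ consist of the $\lceil N^{1-2\varepsilon}\rceil$ largest entries of $v$, and let $S$ consist of their vertices and all neighbors of those vertices. Then $S$ is small and $\Gamma h=0$, so $(x-H)h=L(\zeta)h$ for $x=\zeta+\zeta^{-1}$. Lemma 2 gives $\|h\|\le n^C\|(x-H)h\|$. Since $\|v-h\|\le N^{-\kappa+\varepsilon}\|v\|_p$, (9) follows.

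On $\Lambda$ we have $|\Delta(x)|\ge c\prod_j|x-x_j|$, where the $x_j$ are the finitely many zeros of $\Delta$ in $\Lambda$, with multiplicity. Applying (9) once for each factor turns (8) into $\|f_k\|\le N^{-\alpha+o(1)}$, because $\alpha\le\kappa$. Summing over $k$ finishes the proof. ∎

### 4.2 Application: placing the band edges

Define the *angular width* $\vartheta$ of a band $I$ as the length of $\{\theta\in[0,\pi]:2\cos\theta\in I\}$.

**Proposition 1.** *If $0<\vartheta\le\frac15\min\{1,\kappa\log q\}$, then for an absolute constant $C$,*
$$\frac{\vartheta}{\pi\log q}\le\kappa-\alpha_p(I)\le\frac{C\vartheta}{\log q}.$$

*Proof.* Let $Y=\kappa\log q$, and consider the subharmonic function $Q(\theta)=1-\omega(2\cos\theta)$ on $|\Im\theta|\le Y$. Its maximum on the real line is $m=1-\alpha_p(I)/\kappa$. The maximum principle in each half of the strip gives
$$|\Im\theta|/Y\le Q(\theta)\le m+|\Im\theta|/Y .$$
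The function $Q$ is harmonic in the disc whose diameter is the angular band. Averaging over its boundary gives $m\ge\vartheta/(\pi Y)$.

Now take the disc of radius $4\vartheta$ about a real maximizer. Within distance $3\vartheta$ of its center, $Q$ vanishes on a real segment of length $\vartheta$. This segment has harmonic measure at least an absolute constant $c$ at the center. Hence $m\le(1-c)(m+4\vartheta/Y)$, which gives the upper bound. ∎

**Example 1.** Fix $d$ and $p$, and divide $[-2,2]$ among $K$ ideal filters, extending the outer two to cover $\Lambda$. For large $K$, Theorem 2 and Proposition 1 give the following orders for the deficit $\kappa-\alpha$.

| Bands have equal | Order of $\kappa-\alpha$ |
|---|---|
| Kesten–McKay mass (spectrum-adapted, as in [13]) | $K^{-1/3}$ |
| length (uniform translates) | $K^{-1/2}$ |
| angular width | $K^{-1}$ |

The last order is optimal, since the angular widths sum to $\pi$ and $\alpha_p$ decreases when a band is enlarged. For that design, the smallest value of $\|\mathcal Af\|_1/\|f\|_2$ is $N^{1/2-\Theta(1/K)}$, whereas (1) can certify at most $\sqrt K$. Spectrum adaptation gives the smallest bound for the random regular graph in [1, Table 1], yet its band edges give the smallest exponent of the three.

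## 5 Conclusion

On random regular graphs, the graph version of Lieb's principle changes character at $p=2$. Above this value, the norms of the atoms determine the concentration up to a constant. Below it, the bound can be improved by the factor $N^{-\alpha+o(1)}$ and no further. In particular, no signal on such a graph has Gabor coefficients with a bounded ratio of $\ell^1$- to $\ell^2$-norm once a band edge lies inside $(-2,2)$.

Our results are asymptotic, with the degree and the filters fixed. It remains open whether explicit Ramanujan graphs attain the same exponent, and what happens when the number of filters grows with $N$.

## 6 Appendix

We use the configuration model, a uniform matching of $dN$ half-edges. It is simple with probability bounded below, and conditioned on being simple it has the law of $\mathcal G$.

### 6.1 Closure of small sets

With high probability,
$$\text{every small set }S\text{ spans at most }\big(1+\tfrac1{10r}\big)|S|\text{ edges.}\tag{10}$$
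Indeed, let $m\le N^{1-\varepsilon}$ and $j=\lfloor m/(10r)\rfloor+1$. Exposing the half-edges of a set one at a time shows that the expected number of $m$-sets spanning at least $m+j$ edges is at most
$$\binom Nm2^{dm}\Big(\frac{2m}N\Big)^{m+j}\le\big(2C_d^{10r}N^{-\varepsilon}\big)^j\le N^{-\varepsilon j/2}$$
when $\rho$ is small. Each $j$ arises from at most $10r$ values of $m$, so the sum is $o(1)$.

*Proof of Lemma 1.* Start with a nonempty set $S=S_0$. If $S$ is not closed, then either one of the walks in Definition 2 returns to $S$, or two of them stay outside $S$ and share an endpoint. After contracting $S$ to a point, these walks form a connected graph that contains a cycle. Adding their vertices to $S$ therefore adds at most $2r+2$ vertices and increases the number of edges minus the number of vertices by at least one.

If this could be repeated $2|S_0|$ times, we would obtain a set of at most $(4r+5)|S_0|$ vertices with at least $|S_0|$ more edges than vertices. That set is small and violates (10). ∎

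### 6.2 Escape from small sets

We combine the peeling of sparse graphs along paths [14] with the splitting of walks used in Haagerup's inequality [15].

*Proof of Lemma 2.* Every nonempty induced subgraph of a small set $S$ contains one of the following:

- a vertex of degree at most one;
- a component that is a cycle;
- a path of $2r$ vertices, all of degree two.

Otherwise, suppressing the vertices of degree two leaves a multigraph with $e$ edges and at most $2e/3$ vertices. The subgraph then has at most $2re$ vertices and at least $e/3$ more edges than vertices, contrary to (10).

Delete such pieces until $S$ is exhausted, always taking the first available type, and assign parents as follows. A single vertex takes its remaining neighbor, if any, as its parent. A cycle is oriented cyclically. A path is split into two halves of $r$ vertices, each vertex taking as its parent its neighbor in the direction away from the middle. The middle edge is called *special*. Every edge is now either a parent edge or special, and the special edges form a matching.

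Let $P$ map $\delta_i$ to the delta at the parent of $i$, or to zero if there is none. Let $\Pi$ be the projection onto the endpoints of special edges, and put $\tau=q^{-(r-1)/2}$. The quantity $\|P^k\|^2$ is the largest number of $k$-th generation descendants of a vertex. Since the half-paths are disjoint, $\|P^{r-1}\Pi\|\le1$. Hence
$$\|P^k\|^2\le\min\{2q^k,|S|\},\qquad \|P^k\Pi\|\le\sqrt2\,\tau q^{k/2}\quad(k\ge r).\tag{11}$$

Record each step of a nonbacktracking walk as $\mathsf U$ (to a parent), $\mathsf D$ (to a child), or $\mathsf X$ (special). The pattern $\mathsf{DU}$ backtracks, so the word has the form
$$\mathsf U^{a_0}\mathsf D^{b_0}\,\mathsf X\,\mathsf U^{a_1}\mathsf D^{b_1}\,\mathsf X\cdots\mathsf X\,\mathsf U^{a_m}\mathsf D^{b_m}.$$
For $0<l<m$ we have $\max\{a_l,b_l\}\ge r$. Otherwise that segment lies in a single half-path and returns to its starting point, so the walk backtracks.

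The matrix counting walks of length $k$ with a given word is dominated entrywise by the corresponding product of powers of $P$, powers of $P^{\mathsf T}$, and copies of the special matching. By (11), its norm is at most
$$2^{m+1}q^{k/2}\tau^{\max\{m-1,0\}}.$$
There are at most $(k+1)^{2m+2}$ such words for each $m$.

Let $T=\lfloor(2-\varepsilon)n\rfloor$, so that $T>2(1-\varepsilon)n+4r+1$. If $k=T$ and $m\le1$, then either $a_0$ or $b_m$ exceeds $(1-\varepsilon)n+r$, or an exponent adjacent to $\mathsf X$ exceeds $r$. In both cases (11) supplies an additional factor $\tau$.

Let $A_k$ count the nonbacktracking walks of length $k$ in $S$, and put $\gamma_k=q^{-k/2}\|A_k\|$. Summing over words gives
$$\gamma_k\le Cn^4\quad(k\le T),\qquad \gamma_T\le Cn^6\tau\le N^{-c}.$$
Since $A_{k+l}\le A_kA_l$ entrywise, we obtain $\gamma_k\le Cn^4N^{-c\lfloor k/T\rfloor}$ for all $k$.

Finally, the standard generating function for nonbacktracking walks [16] is
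$$\sum_kA_k\xi^k=(1-\xi^2)\big(1-\xi W_S+\xi^2(\deg_S-1)\big)^{-1}=(1-\xi^2)\,\zeta L(\zeta)^{-1}.$$
Thus $V_k=q^{-k/2}(A_k+A_{k-2}+\cdots)$, and $\|V_k\|\le\sum_{l+2j=k}q^{-j}\gamma_l$. If $l+2j>2n-2$, then $l\ge T$ or $j\ge\varepsilon n/2-1$. All the assertions follow. ∎

### 6.3 The uniform local law

Let $z\in[-2,2]+\mathrm i\eta$ and $R=(z-H)^{-1}$. For a directed edge $e=(i,j)$, let $\ell_k(e)$ be the vector counting the endpoints of nonbacktracking walks that begin with $e$ and take $k$ further steps. Define
$$\beta_e=\delta_j-\xi\delta_i,\qquad o_e=\zeta^{-1}\sum_{k<r}\xi^k\ell_k(e),\qquad w_e=\xi^r\big(\ell_r(e)-q\xi\,\ell_{r-1}(e)\big).$$
A direct computation gives $\beta_e=\zeta^{-1}(z-H)\delta_j+\xi\sum_{e'}\beta_{e'}$, where $e'$ runs over the $q$ continuations of $e$. Iterating, we find $\beta_e=(z-H)o_e+w_e$. Put
$$v_e=Rw_e=R\beta_e-o_e .$$
Write $\|v\|_{(t)}$ for the $\ell^2$-norm of the $t$ largest entries of $v$.

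**Lemma 6.** *With high probability, for every $z\in[-2,2]+\mathrm i\eta$, every $t\le dN^{1-\varepsilon}$, every separated family $e_1,\dots,e_t$ and all signs $\sigma_k$,*
$$\Big\|\sum_k\sigma_kv_{e_k}\Big\|_{(t)}\le\eta^2\sqrt t .$$

We use Talagrand's inequality for uniform random permutations [17, Theorem 5.1] in the following form. If two sets of permutations satisfy $\mathbb P(\mathcal X)\mathbb P(\mathcal Y)>e^{-s^2/16}$, then there is $\pi\in\mathcal X$ such that, for all nonnegative weights $(m_k)$, some $\tilde\pi\in\mathcal Y$ satisfies
$$\sum_{k:\,\pi(k)\ne\tilde\pi(k)}m_k\le s\Big(\sum_km_k^2\Big)^{1/2}.\tag{12}$$

*Proof of Lemma 6.* Fix $z$, $t$ and the signs. We first find one family satisfying a stronger estimate, and then pass to all families.

*Step 1: one family.* Assume (F3), with $\rho<b/2$. Call an edge *regular* if its head is one of the vertices covered by (F3). For such an edge, substituting the formula in (F3) into $R\beta_e-o_e$ gives $\|v_e\|_\infty\le Cq^{-r/2}$.

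The matrix with columns $\ell_k(e)$ has column sums $q^k$ and row sums $dq^k$. Hence the matrix $\Phi$ with columns $v_e$ satisfies $\|\Phi\|\le Cq^{r/2}/\eta$. Since $\rho\le\varepsilon/5$, it follows that $\|\Phi\|\sqrt{t/N}\le q^{-r/2}$.

Choose $e_1,\dots,e_t$ in turn, each uniformly among the regular edges whose heads are at distance greater than $2r$ from all earlier heads. The resulting family is separated, and there are at least $N$ choices at each step. Given the past, the mean of $v_{e_k}$ has norm at most $\|\Phi\|/\sqrt N$, and each coordinate has second moment at most $\|\Phi\|^2/N$.

The signed sum of the conditional means thus has norm at most $q^{-r/2}\sqrt t$. Each coordinate of the remaining martingale has increments $O(q^{-r/2})$ and total conditional variance at most $q^{-r}$. By Freedman's inequality [18], all its coordinates are $O(q^{-r/2}\log N)$ with positive probability. Some separated family therefore satisfies
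$$\Big\|\sum_k\sigma_kv_{e_k}\Big\|_{(t)}\le\eta^8\sqrt t .$$

*Step 2: all families.* In the configuration model, a *forest* is a partial matching that forms $t$ numbered, vertex-disjoint, complete $q$-ary trees of depth $r$. A separated family determines a forest, and $w=\sum_k\sigma_kw_{e_k}$ depends only on the last two levels of its trees. We use this formula to define $w$ for every forest, and note that $\|w\|\le\sqrt{2t}$. Call a forest contained in a configuration *good* if $\|Rw\|_{(t)}\le\eta^8\sqrt t$, and *bad* if $\|Rw\|_{(t)}>\frac12\eta^2\sqrt t$.

A configuration contains at most $(dN)^t$ forests, since each tree is determined by the unused half-edge at its root. All forests are equivalent under relabeling. Let $\mathbb P_0$ denote the law conditioned on containing one fixed forest. Then
$$\mathbb P(\text{some forest is good})\le(dN)^t\,\mathbb P_0(\text{good}),$$
and likewise for bad. Step 1 now gives $\mathbb P_0(\text{good})\ge c(dN)^{-t}$.

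Suppose that $\mathbb P_0(\text{bad})\ge e^{-t\log^2N}$. Generate the remaining matching by pairing consecutive entries of a uniform permutation of the free half-edges. Apply (12), with $s=6\sqrt t\log N$, to obtain a good permutation $\pi$.

For this configuration write $v=Rw=v'+v''$, where $v''$ consists of the $t$ largest entries. Then
$$\|v''\|\le\eta^8\sqrt t,\qquad \|v'\|_\infty\le\eta^8,\qquad \|v'\|\le\sqrt{2t}/\eta.$$
Give each position the weight $|v'(i)|^2+|v'(j)|^2$, where $\{i,j\}$ is the edge formed by its pair. These weights have $\ell^2$-norm at most $C\|v'\|_4^2\le C\eta^7\sqrt t$.

Let $\tilde\pi$ be the bad permutation supplied by (12), and let $Z$ be the set of endpoints of the edges of $\pi$ whose pairs contain a changed position. Then $\|v1_Z\|^2\le C\eta^7t\log N$. Both permutations use the same set of half-edges in these pairs, so $\tilde H-H$ is supported on $Z\times Z$. The resolvent identity gives
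$$\|\tilde Rw-Rw\|=\|\tilde R(\tilde H-H)v\|\le C\eta^{5/2}\sqrt{t\log N}.$$
This is impossible when $\pi$ is good and $\tilde\pi$ is bad.

A bad forest therefore exists with probability at most $(dN)^te^{-t\log^2N}$. Sum this bound over the signs, over $t$, and over a grid of spacing $1/N$ in $z$. The total is $o(1)$. Finally, $Rw$ is analytic in $z$ and is $O(\sqrt t/\eta)$ for $\Im z\ge\eta/2$. Its derivative at height $\eta$ is thus $O(\sqrt t/\eta^2)$, which extends the estimate between grid points. ∎

*Proof of Lemma 3.* For each edge $e=(i,j)$ leaving $S$, put $c_e=u(i)/\sqrt q$, and let $y=\sum_ec_e\beta_e$. Then $\sum_e|c_e|^2=\|a\|^2$. The equation $Lu=h$ says exactly that $h=(z-H)u+y$ on $\mathcal G$. Since $R$ is symmetric,
$$h^{\mathsf T}Rh=h^{\mathsf T}u+u^{\mathsf T}y+y^{\mathsf T}Ry .$$
We have $u^{\mathsf T}y=-\zeta^{-1}\sum_ec_e^2$. Because $S$ is closed, we also have $\beta_{e'}^{\mathsf T}o_e=\zeta^{-1}1_{e=e'}$. Consequently
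$$h^{\mathsf T}Rh-h^{\mathsf T}L^{-1}h=\sum_{e,e'}c_ec_{e'}\,\beta_{e'}^{\mathsf T}v_e,\tag{13}$$
and the matrix $\beta_{e'}^{\mathsf T}v_e=\beta_{e'}^{\mathsf T}R\beta_e-\zeta^{-1}1_{e=e'}$ is symmetric.

Rank the edges by decreasing $|c_e|$, and let $B_k$ contain those with rank in $[2^k,2^{k+1})$. On $B_k$ we have $|c_e|\le2^{-k/2}\|a\|$. After rescaling, the real and imaginary parts of these coefficients are convex combinations of sign vectors. Apply Lemma 6 with $t=|B_k|$, and cover any set of $2^{k+1}$ vertices by at most $2^{k+2}/t$ sets of size $t$. This gives
$$\Big\|\sum_{e\in B_k}c_ev_e\Big\|_{(2^{k+1})}\le4\eta^2\|a\| .$$
For $l\le k$, the vector $\sum_{e'\in B_l}c_{e'}\beta_{e'}$ has at most $2^{k+1}$ nonzero entries and norm at most $C\|a\|$. The corresponding block of (13) is therefore at most $C\eta^2\|a\|^2$ in modulus. Symmetry handles $l>k$. There are $O(\log^2N)$ blocks, so their sum is at most $\eta\|a\|^2$. ∎
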